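# The Label Complexity Exponent of Active Learning from Observational Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner holds $m$ logged examples whose labels were revealed by a known policy, and may buy further labels from an online stream. Existing guarantees for this problem bound the error up to a constant factor. We show that when the propensities have a positive density at zero, this constant decides the *exponent* of the label complexity.

We determine the best constant for large finite classes. It is attained by a proper learner that imputes missing labels with about half of a weighted vote. This gives matching upper and lower bounds for every logging policy, up to lower-order terms and an absolute factor in the number of queries. For propensities with a positive density at zero, the label complexity is $m^{1-c+o(1)}$, where $c\in(0,1)$ is a normalized target error. The algorithm of Yan, Chaudhuri and Javidi (2019), however it is tuned, needs $m^{1-c/(2-2\nu)-o(1)}$ labels at noise rate $\nu$.

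## 1 Introduction

Observational data are plentiful but uneven. The policy that produced them labels some parts of the population often and others almost never. A learner who can request a few more labels should spend them where the log is thin, and we would like to know how many such labels are needed.

Yan, Chaudhuri and Javidi [21] approach this question with clipped importance weights, a second moment regularizer, and disagreement-based queries on instances of low propensity. With logging policy $Q_0$, $m$ logged examples and $n$ online examples, their excess error is a constant times a clipped version of
$$\sqrt{\ln|\mathcal H|\cdot\mathbb E\,\frac{\mathbf 1\{h^\star(X)\ne Y\}}{mQ_0(X)+n}},$$
plus lower-order terms. Their only lower bound concerns unregularized importance weighting.

Proving this expression optimal up to a constant would not settle the label complexity. If $Q_0(X)$ is uniform on $[0,1]$ and the noise rate is constant, the expectation is of order $\ln(m/n)/m$. Halving it requires replacing $n$ by $\sqrt{mn}$. Thus a constant factor in the error costs a polynomial factor in labels, and finding even the exponent requires the exact constant.

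In this work we find that constant and derive its consequences.

First, we give a proper learner whose second moment bound has leading constant $1$ when propensities are at most $1/2$. A proper learner that discards the unlabeled part of the log cannot do better than $\sqrt{2(1-\nu)}$ at noise rate $\nu$, whatever weights, clipping rule or regularizer it uses.

Second, we make our learner active and prove a matching lower bound for every logging policy. Up to lower-order terms, the two bounds agree within a factor $1+o(1)$ in the error and an absolute factor in the number of queries.

Third, we compute the label complexity exponent for propensities with a positive density at zero, and show that the algorithm of [21] misses it. For example, at noise rate $0.1$ there is a target error for which $m^{0.1+o(1)}$ labels are necessary and sufficient, while that algorithm needs $m^{0.5-o(1)}$.

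## 2 Related Work

The model was introduced in [20], and the closest work to ours is [21]. Passive learning from logs has been studied through variance regularization [17], and more recently through logarithmic smoothing [15] and betting [14]. Applied to the importance weighted classification loss, these methods do not use the unlabeled instances, so Theorem 3 covers them. It is known that small propensities slow down estimation [9], with a logarithmic factor in the critical case; see also [16]. Our concern is the effect of this logarithm on the number of queries.

Without logged data, Hanneke [7] removed the disagreement coefficient from the leading term of the agnostic label complexity, matching the lower bounds of [8, 1] up to constants. The passive agnostic rate is also known up to constants [11], and [10] computes an exact lower bound for shattered sets. None of these results determines the exponent studied here.

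Several of our tools are borrowed. The constants $1$ and $\sqrt2$ appear in online learning with full labels: the first when predictions may depend on the experts' advice [18, 3], and the second when one must commit to an expert [6]. We obtain the first constant while committing to a classifier. Our estimator is doubly robust [12, 5], and choosing the imputation to reduce variance is the idea of [13]. Second-order corrections to exponential weights appear in [4]. Querying in proportion to the variance of the vote is taken from [2]. The lower bounds use the change of measure behind the strong converse for channel coding [19].

## 3 Problem Setup

We use the model of [21]. Let $D$ be a distribution on $\mathcal X\times\{-1,+1\}$, and let $\mathcal H$ be a class of at most $N$ classifiers, where $N\ge2$. Let $l(h)=\Pr(h(X)\neq Y)$, and let $h^\star$ minimize $l$ over $\mathcal H$. The *excess error* of $h$ is $l(h)-l(h^\star)$.

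The log consists of $m$ independent examples from $D$. The learner sees every instance $X_t$. It sees $Y_t$ when $Z_t=1$, where $Z_t\sim\mathrm{Bernoulli}(Q_0(X_t))$ is independent of $Y_t$ given $X_t$. It then sees the instances of $n$ further independent examples, one at a time, and decides whether to query each label. A learner may be randomized. It is *proper* if its output $\hat h$ lies in $\mathcal H$.

Write $Q=Q_0(X)$, and let $F$ be its law. A *noise profile* is a measurable function $\nu:[0,1]\to[0,1/2]$. Let $\mathcal P(N,F,\nu)$ be the family of all problems $(\mathcal X,\mathcal H,D,Q_0)$ with
$$|\mathcal H|\le N,\qquad Q\sim F,\qquad \Pr(h^\star(X)\ne Y\mid Q)\le\nu(Q).$$
As in [21], the learner knows $\mathcal H$, $Q_0$ and $F$. In both our upper and lower bounds it also knows $\nu$.

The *label complexity* $\Lambda(\epsilon)$ is the least $B$ such that some proper learner, with $n\le m$ and at most $B$ queries, has expected excess error at most $\epsilon$ on every problem in the family.

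**Notation.** We write $L=\ln N$ and $x_+=\max\{x,0\}$. For $C\subseteq\mathcal H$, $\mathrm{DIS}(C)$ is the set of instances on which two members of $C$ disagree. A learner is *complete-case* if it uses the logged instances with $Z_t=0$ only through their propensities. All proofs are in the Appendix.

## 4 Imputation for Passive Learning with Observational Data

### 4.1 Imputing Half of the Vote

Let $\pi$ be a distribution on $\mathcal H$, and let $v=\mathbb E_{h\sim\pi}h(X)$ be its vote on an instance $X$. The weight of the classifiers that err on $(X,Y)$ is $z=(1-Yv)/2$. Suppose that $Y$ is revealed with probability $q$. For any guess $f$, the pseudo-label
$$\hat Y=f+\frac Zq\,(Y-f)\tag{1}$$
is unbiased for $Y$. Under $h\sim\pi$, the estimated loss $(1-h(X)\hat Y)/2$ has variance $\hat Y^2(1-v^2)/4$.

Importance weighting takes $f=0$. The expectation of this variance is then $z(1-z)/q$, which is close to the second moment $z/q$ when $z$ is small. The next lemma shows that a better guess guarantees half of the second moment.

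**Lemma 1.** *Let $w\ge2$, $v\in[-1,1]$ and $q\in(0,1]$. Suppose that $q=1/w$ or $q\ge2(1-v^2)/w$. Set*
$$f=\frac{v}{2(1-q)}\ \text{ if } q=\frac1w,\qquad f=v\ \text{ otherwise.}\tag{2}$$
*Then for both values of $Y$ we have $|\hat Y|\le2/q$ and*
$$\frac{1-v^2}{4}\,\mathbb E_Z\hat Y^2\le\frac{wz}{2}.$$

For small $q=1/w$, the guess is about half of the vote. The other case will be used in Section 5.

We use these pseudo-labels in *imputed exponential weights* (IEW). Its inputs are a number of rounds $T$, a weight function $w:\mathcal X\to[2,\infty]$, a clipping threshold $M\ge2$ and a second moment bound $V\geq0$. Define
$$\lambda=\Big(\sqrt{\tfrac{TV}{4L}}+3M\Big)^{-1},\qquad \eta(x)=\lambda+\frac{\lambda^2(1+3\lambda M)}{4}\,w(x).$$
Start with $\pi_1$ uniform on $\mathcal H$, and let $v_t$ be the vote of $\pi_t$. In round $t$, the label of a fresh instance $X_t$ is revealed with probability $q_t(X_t)$. If $w(X_t)>M$, set $\pi_{t+1}=\pi_t$. Otherwise form $\hat Y_t$ by (1) and (2), and set
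$$\pi_{t+1}(h)\propto\pi_t(h)\exp\big(\eta(X_t)\,\hat Y_t\,h(X_t)/2\big).$$
The output is a single classifier drawn from $\bar\pi=\frac1T\sum_{t=1}^T\pi_t$. The term of $\eta$ proportional to $w$ plays the role of the second moment regularizer of [21].

For passive learning, take $T=m$ and $w=\max\{2,1/Q_0\}$. Where $Q_0>1/2$, hide labels at random so that $q_t=1/w$.

**Theorem 2.** *Let $M\ge2$ and $V\ge\mathbb E\big[w(X)\mathbf 1\{h^\star(X)\ne Y\}\mathbf 1\{w(X)\le M\}\big]$. Then the output $\hat h\in\mathcal H$ satisfies*
$$\mathbb E\,l(\hat h)-l(h^\star)\le\sqrt{\frac{VL}{m}}+\frac{3ML}{m}+\Pr\Big(\frac1{Q}>M\Big).$$

When $Q_0\le1/2$, the expectation that $V$ bounds is the clipped second moment in Theorem 3 of [21]. That theorem is a high-probability bound with leading term $\sqrt{4V\ln(|\mathcal H|/\delta)/m}$. Theorem 5 below, with $\tau=m/M$ and no queries, shows that our constant $1$ is optimal for these policies.

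### 4.2 The Limit of Importance Weighting

The improvement requires the unlabeled instances. We state this for active learners too, for later use.

**Theorem 3.** *For every $\gamma\in(0,1)$ there is a constant $K$ with the following property. Fix any $F,\nu,m,n$ and $\tau>0$, and let*
$$\epsilon'=\sqrt{2L\;\mathbb E\,\frac{\nu(Q)(1-\nu(Q))}{\max\{mQ+n,\ \tau\}}}.$$
*Suppose that $L\ge K$ and $\epsilon'\ge KL/\tau$. Then for every proper complete-case learner that sees at most $n$ online examples, there is a problem in $\mathcal P(N,F,\nu)$ on which its excess error is at least $(1-\gamma)\epsilon'$ with probability at least $1-\gamma$.*

## 5 Active Learning with Observational Data

Our active learner runs IEW on a mixture of the log and the stream. Three choices keep the number of queries small without changing the leading constant.

#### Key Technique 1: Filling the Log to a Level

The log supplies labels at density $mQ_0(x)$ relative to the population. We fix a level $\tau$ and aim for the accuracy that density $\max\{mQ_0(x),\tau\}$ would give. This refines the sample selection bias correction of [20, 21]. Define
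$$\epsilon_\tau=\sqrt{L\;\mathbb E\,\frac{\nu(Q)}{\max\{mQ,\tau\}}},\qquad A_\tau=\mathbb E(\tau-mQ)_+,\qquad B_\tau=2\,\mathbb E\big[\nu(Q)(\tau-mQ)_+\big].$$
Buying the whole shortfall would cost $A_\tau$ queries. We will show that the right cost is of order $B_\tau$.

#### Key Technique 2: Querying Divided Votes

By the second case of Lemma 1, the labeling probability can be lowered where the vote is nearly unanimous, and the variance bound stays the same. Since $1-v^2\le4z$, the remaining queries can be charged to errors of $\pi_t$.

#### Key Technique 3: Screening

A classifier with nearly optimal error may make most of its errors where the log is thin. Such classifiers would inflate the number of queries, so we remove them with a small pilot sample.

### 5.1 Algorithm

**Algorithm 1.** The inputs are the log, a stream of length $m$, a level $\tau\in(0,m]$, a floor $\beta\in(0,1]$ and a slack $\gamma\in(0,1/6]$. Let $\phi(x)=(1-mQ_0(x)/\tau)_+$ and
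$$B=32B_\tau+4\beta A_\tau+\frac{65\ln(Nm)}{\gamma\beta}.$$

1. Query each of the first $k=\lceil\gamma\beta\tau\rceil$ online instances $x$ with probability $\phi(x)$. Discard every classifier that errs on more than $kB_\tau/\tau+\ln m$ of the queried examples.
2. Run IEW on the surviving classifiers with
$$T=\Big\lceil\frac{2m}{(1+\gamma)^2}\Big\rceil,\quad w(x)=\frac{2m}{\max\{mQ_0(x),\tau\}},\quad M=\frac{2m}{\beta\tau},\quad V=\frac{2m\epsilon_\tau^2}{L}.$$
In round $t$, let $a_t(x)=\min\{1,\ 2(1-v_t(x)^2)+\beta\}$ and toss a fair coin.
   - On heads, take the next logged example.
   - On tails, take the next online instance $x$ and query it with probability $a_t(x)\phi(x)\tau/m$.
   - In both cases, update using $q_t(x)=\big(mQ_0(x)+a_t(x)\phi(x)\tau\big)/(2m)$.
3. Return the output of IEW.

If no classifier survives, a source runs out, or a query would exceed the budget $B$, the algorithm stops and returns any member of $\mathcal H$.

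### 5.2 Analysis

**Theorem 4.** *For every $\gamma\in(0,1/6]$ there is an $m_0$ such that the following holds for $m\ge m_0$. On every problem in $\mathcal P(N,F,\nu)$, Algorithm 1 makes at most $B$ queries, and*
$$\mathbb E\,l(\hat h)-l(h^\star)\le(1+\gamma)\,\epsilon_\tau+\frac{10L}{\beta\tau}.$$

The matching lower bound allows improper learners and streams of any length.

**Theorem 5.** *For every $\gamma\in(0,1)$ there is a constant $K$ with the following property. Fix any $F,\nu,m$ and $\tau>0$, and suppose that $L\ge K$ and $\epsilon_\tau\ge KL/\tau$. Then for every learner that makes at most $B_\tau$ queries, there is a problem in $\mathcal P(N,F,\nu)$ on which its excess error is at least $(1-\gamma)\epsilon_\tau$ with probability at least $1-\gamma$. In this problem $h^\star$ is a Bayes classifier, so the expected excess error is at least $(1-\gamma)^2\epsilon_\tau$.*

To compare with [21], we isolate the features of their algorithm that matter.

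**Definition 6.** A complete-case learner is *disagreement-based* if it keeps nonempty sets $\mathcal H\supseteq C_1\supseteq\dots\supseteq C_n$ such that:

- $C_t$ is chosen before the $t$-th online instance is seen;
- that instance is queried whenever it lies in $\mathrm{DIS}(C_t)$ and has propensity below $t/m$;
- the output lies in $C_n$.

The algorithm of [21] is of this kind for any stream length, clipping thresholds, confidence widths and regularization strength. Indeed, every term of its estimators carries the factor $Z_t$. Also, in an epoch ending at time $n_k\ge t$, it queries all instances of the disagreement region with $Q_0(x)<2n_k/m$ (see Appendix A of [21]).

Our main result follows.

**Theorem 7.** *Fix a constant profile $\nu\in(0,1/2)$, a number $c>0$, and a law $F$ with $\Pr(Q\le q)/q\to\rho\in(0,\infty)$ as $q\to0$. Let $m\to\infty$ and $L\to\infty$ with $L=m^{o(1)}$, and set*
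$$\epsilon=\sqrt{c\cdot\frac{\rho\,\nu L\ln m}{2m}}.$$

*(a) If $c<1$, then $\Lambda(\epsilon)=m^{1-c+o(1)}$. The lower bound also holds for improper learners and streams of any length. If $c>1$, then $\Lambda(\epsilon)=0$ for large $m$.*

*(b) Let $c<2-2\nu$. Every disagreement-based learner with expected excess error at most $\epsilon$ on all of $\mathcal P(N,F,\nu)$ makes, on some problem in this family, an expected number of queries of at least*
$$m^{1-\frac{c}{2-2\nu}-o(1)}.$$

The gap does not come from measuring error in expectation.

**Proposition 8.** *For $c<1$ and any fixed $\delta\in(0,1)$, Theorem 7 also holds when the excess error is required to be at most $\epsilon$ with probability $1-\delta$.*

### 5.3 Discussion

- **Arbitrary policies.** Take a constant profile $\nu>0$, a level $\tau\le m$ and $\beta=\nu$. Once $m$, $L$ and $\nu\tau\epsilon_\tau/L$ exceed a constant depending only on $\gamma$, Theorems 4 and 5 give
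$$\Lambda\big((1-2\gamma)\epsilon_\tau\big)>B_\tau,\qquad \Lambda\big((1+2\gamma)\epsilon_\tau\big)\le34B_\tau+\frac{65\ln(Nm)}{\gamma\nu}.$$
- **The leading query term.** In [21] this term is $\tilde\theta\,n\,l(h^\star)$, where $\tilde\theta$ is a disagreement coefficient. At level $\tau=n$, ours is of order $B_n\le2n\,\mathbb E[\nu(Q)\mathbf 1\{Q<n/m\}]$. It has no such coefficient, and it counts only the noise where the log is thin.
- **The range of Theorem 7.** For these policies, the theorem covers the whole transition. A target error above $c=1$ needs no queries, and one with $c\to0$ needs at least $m^{1-o(1)}$.
- **The size of the gap.** For small $\nu$, the bound in (b) is about $\sqrt{m\,\Lambda(\epsilon)}$. Its ratio to the optimum approaches $m^{1/2}$ as $c\to1$ and $\nu\to0$. For $1<c<2-2\nu$, the algorithm of [21] needs polynomially many queries although none are necessary.

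## 6 Conclusion

With observational data, the leading constant of the error bound can determine the exponent of the label complexity. We found this constant and this exponent, and showed that the algorithm of [21] can be improved by a polynomial factor by using the unlabeled instances.

Our bounds are worst-case over classes of a given size, and our learners are tuned with a bound on the noise. We leave open the exponent for specific classes, such as halfspaces, and whether it can be attained without enumerating $\mathcal H$.

## Appendix A. Preliminaries

### A.1 Elementary Facts

**Fact 9.** *If $|x|\le b\le1$, then $e^x\le1+x+\frac{x^2}{2}(1+\frac b2)$.*

*Proof.* The terms of degree at least three sum to at most $x^2b(e-\frac52)\le x^2b/4$. ∎

**Fact 10.** *Let $S$ be a sum of finitely many adapted indicators, and let $\mu$ be the sum of their conditional means given the past. Then each of the events $\{S\ge2\mu+x\}$ and $\{S\le\mu/2-x\}$ has probability at most $e^{-x}$.*

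*Proof.* An indicator $\zeta$ with mean $p$ has $\mathbb Ee^\zeta\le e^{2p}$ and $\mathbb Ee^{-\zeta}\le e^{-p/2}$. Hence $\mathbb Ee^{S-2\mu}\le1$ and $\mathbb Ee^{\mu/2-S}\le1$. Apply Markov's inequality. ∎

### A.2 Lower Bound Techniques

**Lemma 11.** *Let $P_1,\dots,P_N\ll P_0$ be probability measures, and let $R_i=\ln(dP_i/dP_0)$. Let $E_1,\dots,E_N$ be events of which at most $J$ can occur together. If $P_i(R_i>(1-\alpha)L)\le p$ for all $i$, then $P_i(E_i)\le p+Je^{-\alpha L}$ for some $i$.*

*Proof.* We have $P_i(E_i)\le p+N^{1-\alpha}P_0(E_i)$. Average over $i$, and use $\sum_iP_0(E_i)\le J$. ∎

## Appendix B. Technical Lemmas for Imputed Exponential Weights

*Proof of Lemma 1.* In the first case of (2) we have $q\le1/2$, so $|f|\le1$ in both cases. The pseudo-label equals either $f$ or $Y/q-(1/q-1)f$, which gives $|\hat Y|\le2/q$. Moreover,
$$\mathbb E_Z\hat Y^2=1+(1/q-1)(Y-f)^2.\tag{3}$$
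Let $u=Yv$. Since $(1-v^2)/4=z(1+u)/2$, it suffices to show that $(1+u)\,\mathbb E_Z\hat Y^2\le w$.

If $q=1/w$, then (3) gives $q\,\mathbb E_Z\hat Y^2=1-u+\frac{u^2}{4(1-q)}$. Since $1+u\le2\le4(1-q)$,
$$q(1+u)\,\mathbb E_Z\hat Y^2=1-u^2\Big(1-\frac{1+u}{4(1-q)}\Big)\le1.$$

Otherwise $f=v$ and $(1-u^2)/q\le w/2$. Then
$$(1+u)\,\mathbb E_Z\hat Y^2\le(1+u)+(1-u)\frac{1-u^2}{q}\le(1+u)\frac w2+(1-u)\frac w2=w.\qquad∎$$

**Lemma 12.** *Run IEW on independent examples from $D$, with a class of at most $N$ classifiers that contains $h^\star$. Let $G=\{x:w(x)\le M\}$. Assume the following.*

- *The function $q_t$ is determined by the past, and $\Pr(Z_t=1\mid\text{past},X_t,Y_t)=q_t(X_t)$.*
- *On $G$, we have $q_t\ge1/M$, and $(w,v_t,q_t)$ satisfies the hypothesis of Lemma 1.*
- *$V\ge\mathbb E[w(X)\mathbf 1\{h^\star(X)\ne Y,\ X\in G\}]$.*

*Then*
$$\mathbb E\,l(\hat h)-l(h^\star)\le\sqrt{VL/T}+3ML/T+\Pr(X\notin G).$$

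*Proof.* Let $\kappa=\lambda M\le1/3$. On $G$ we have $\eta\le\lambda(1+\kappa/2)\le7\lambda/6$, and so $2\eta M\le1$. We also have
$$(1+\kappa/2)^2(1+7\kappa/6)\le1+3\kappa,$$
because the left side is convex in $\kappa$ and the inequality holds at $\kappa=0$ and at $\kappa=1/3$. Thus $\eta^2(1+\eta M)\le\lambda^2(1+3\kappa)$. By the definition of $\eta$,
$$\eta-\tfrac14\eta^2(1+\eta M)\,w\ge\lambda\quad\text{on }G.\tag{4}$$

Let $\Delta_t=\ln\pi_{t+1}(h^\star)-\ln\pi_t(h^\star)$, so that $\sum_t\Delta_t\le L$. If $X_t\notin G$, then $\Delta_t=0$. If $X_t\in G$, then, omitting the argument $X_t$,
$$\Delta_t=\tfrac\eta2\hat Y_t(h^\star-v_t)-\ln\mathbb E_{h\sim\pi_t}\exp\big(\tfrac\eta2\hat Y_t(h-v_t)\big).$$
The last exponent has mean zero under $\pi_t$ and absolute value at most $2\eta M$. By Fact 9, the logarithm is at most
$$\tfrac12(1+\eta M)\,\eta^2\,\hat Y_t^2\,\frac{1-v_t^2}{4}.$$

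Write $z_t=(1-Y_tv_t)/2$ and $\ell_t=\mathbf 1\{h^\star(X_t)\ne Y_t\}$. Taking the expectation over $Z_t$, and using Lemma 1 and then (4), we get
$$\mathbb E_{Z_t}\Delta_t\ \ge\ \eta(z_t-\ell_t)-\tfrac14\eta^2(1+\eta M)\,wz_t\ \ge\ \lambda z_t-\eta\ell_t.$$
Now average over $(X_t,Y_t)$. With $l(\pi)=\mathbb E_{h\sim\pi}l(h)$,
$$\frac1\lambda\,\mathbb E[\Delta_t\mid\text{past}]\ \ge\ l(\pi_t)-l(h^\star)-\Pr(X\notin G)-\frac{\lambda(1+3\lambda M)}{4}V.\tag{5}$$
Summing over $t$ and taking expectations gives
$$\mathbb E\,l(\hat h)-l(h^\star)\le\frac{L}{\lambda T}+\frac{\lambda(1+3\lambda M)}{4}V+\Pr(X\notin G).$$

The first term equals $\frac12\sqrt{VL/T}+3ML/T$. The second vanishes if $V=0$. Otherwise, with $A=\sqrt{TV/(4L)}$, we have
$$\lambda(1+3\lambda M)=\frac{A+6M}{(A+3M)^2}\le\frac1A,$$
so the second term is at most $\frac12\sqrt{VL/T}$. ∎

## Appendix C. Proofs for Section 5.2

*Proof of Theorem 4.* Consider an ideal run in which both sources are unlimited and the budget is not enforced. It agrees with the actual run unless the latter stops early.

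**Screening.** Let $r_h=\mathbb E[\phi(X)\mathbf 1\{h(X)\ne Y\}]$ and $r=B_\tau/(2\tau)$, so that $r_{h^\star}\le r$. The number of pilot errors of $h$ is $\mathrm{Bin}(k,r_h)$, and the threshold is $2kr+\ln m$. By Fact 10, $h^\star$ survives except with probability $1/m$. By Fact 10 and a union bound, except with probability $1/m$, every survivor satisfies
$$r_h\le4r+\frac{4\ln(Nm)}{k}.\tag{6}$$

**Error.** Condition on a pilot sample that $h^\star$ survives. Averaged over the coin, the label in round $t$ is revealed with probability $q_t(X_t)$.

We check the hypotheses of Lemma 12. Since $\tau\le m$, we have $2\le w\le M$ everywhere. Also $q_t\ge a_t/w$, with equality when $a_t=1$. Hence $q_t\ge\beta/w\ge1/M$, and the hypothesis of Lemma 1 holds. Finally, $V=\mathbb E[w(X)\nu(Q)]$ bounds the second moment of $h^\star$. The expected excess error of the ideal run is therefore at most
$$\sqrt{\frac{2m}{T}}\,\epsilon_\tau+\frac{3ML}{T}\le(1+\gamma)\epsilon_\tau+\frac{3(1+\gamma)^2L}{\beta\tau}.$$

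**Queries.** The expected number of pilot queries is $kA_\tau/\tau\le\beta A_\tau+1$. In round $t$ we have $a_t\le8z_t+\beta$, so the probability of a query given the past is at most
$$\frac{\tau}{2m}\big(8\,\mathbb E_{h\sim\pi_t}r_h+\beta\,\mathbb E\phi(X)\big).$$
Since $T\le2m$, on the event (6) the conditional query probabilities of both phases sum to at most
$$\bar\mu=16B_\tau+2\beta A_\tau+\frac{32\ln(Nm)}{\gamma\beta}+1.$$
We have $2\bar\mu+\ln m\le B$. By Fact 10, the probability that (6) holds and the budget is exceeded is at most $1/m$.

**Supply.** The number of rounds that use a given source is $\mathrm{Bin}(T,1/2)$, with mean at most $(1-3\gamma/2)m+1$. After screening, each source holds at least $(1-\gamma)m-1$ examples. By Hoeffding's inequality, for $m\ge m_0(\gamma)$ the probability that either runs out is at most $1/m$.

The four failure events add at most $4/m\le(4/\ln2)L/(\beta\tau)$ to the expected excess error. The theorem follows because $3(7/6)^2+4/\ln2<10$. ∎

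*Proof of Theorem 5.* Let $\alpha=\gamma/5$, $s=\max\{mQ,\tau\}$ and $W=\mathbb E[\nu(Q)/s]$, so that $\epsilon_\tau^2=LW$. Set $\theta=(1-2\alpha)L/(2\epsilon_\tau)$. We take $K$ large in terms of $\alpha$.

**Construction.** An instance is $X=(Q,U,\xi_1,\dots,\xi_N)$, where $Q\sim F$ and, given $Q$, $U\sim\mathrm{Bernoulli}(2\nu(Q))$. Let $Q_0(X)=Q$, $h_j(X)=\xi_j$ and $g=U\theta/s$. Then
$$g\le\frac\theta\tau\le\frac1{2K},\qquad\mathbb Eg=2\theta W=(1-2\alpha)\epsilon_\tau.$$
If $U=0$, then $Y$ and all the $\xi_j$ equal $+1$. If $U=1$, the $\xi_j$ are independent fair signs, and the label is drawn as follows.

- Under $D_i$, for $1\le i\le N$, we have $Y=\xi_i$ with probability $\frac12+g$ given $X$.
- Under $D_0$, the label is an independent fair sign.

Under $D_i$, the classifier $h_i$ is Bayes optimal and its error given $Q$ is at most $\nu(Q)$. So these $N$ problems lie in $\mathcal P(N,F,\nu)$.

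**A classifier is good for few indices.** Under $D_i$, any classifier $h$ has excess error at least
$$\mathbb E[2g\,\mathbf 1\{h(X)\ne\xi_i\}]=\mathbb Eg-\mathbb E[g\,h(X)\xi_i].$$
The $\xi_i$ are orthonormal under the probability measure with density $g/\mathbb Eg$. Bessel's inequality gives $\sum_i(\mathbb E[g\,h(X)\xi_i])^2\le(\mathbb Eg)^2$.

Let $E_i$ be the event that the learner's output has excess error below $(1-\alpha)\mathbb Eg$ under $D_i$. At most $\alpha^{-2}$ of these events can occur together.

**The likelihood ratio.** Let $P_i$ be the law under $D_i$ of everything the learner sees, including its own randomness. Let $Z_t$ indicate a revealed label, whether logged or queried. The law of the instances does not depend on $i$, so
$$R_i=\sum_tZ_t\ln(1+2g_tY_t\xi_{t,i}).$$
Under $P_i$, given the past, $X_t$ and $Z_t=1$, the $t$-th term has mean
$$I_t=\sum_{j\ge1}\frac{(2g_t)^{2j}}{2j(2j-1)}\le2(1+\alpha)g_t^2.$$
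Its variance is $(\frac14-g_t^2)\ln^2\frac{1+2g_t}{1-2g_t}$. This is at most $4g_t^2$, because $\sqrt{xy}\,\ln(x/y)\le x-y$ for $x\ge y>0$.

Let $S=\sum_t2Z_tg_t^2$. Its logged part is a sum of independent terms in $[0,1]$, with mean $4\theta^2\,\mathbb E[\nu(Q)\,mQ/s^2]$. Its online part is always at most
$$\frac{2\theta^2B_\tau}{\tau^2}=4\theta^2\,\mathbb E\,\frac{\nu(Q)(\tau-mQ)_+}{s^2}.$$
These two quantities add up to $4\theta^2W=(1-2\alpha)^2L$.

It follows that the logged part has variance at most $L$, and that the martingale sum $R_i-\sum_tZ_tI_t$ has variance at most $2\mathbb ES\le2L$. Apply Chebyshev's inequality to each, with deviation $\alpha L/2$. Except with probability $12/(\alpha^2L)$,
$$R_i\le(1+\alpha)\Big((1-2\alpha)^2+\frac\alpha2\Big)L+\frac\alpha2L\le(1-\alpha)L,$$
where we used $\alpha\le1/5$.

By Lemma 11, some $i$ has $P_i(E_i)\le12/(\alpha^2L)+\alpha^{-2}e^{-\alpha L}$, which is at most $\gamma$ for large $K$. Outside $E_i$, the excess error is at least $(1-\alpha)(1-2\alpha)\epsilon_\tau\ge(1-\gamma)\epsilon_\tau$. ∎

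*Proof of Theorem 7.* Write $F(q)=\Pr(Q\le q)$. Integration by parts gives, as $x\to0$,
$$\mathbb E\frac1{\max\{Q,x\}}=1+\int_x^1\frac{F(q)}{q^2}\,dq\sim\rho\ln\frac1x,\qquad\mathbb E(x-Q)_+=\int_0^xF(q)\,dq\sim\frac{\rho x^2}2,$$
$$\mathbb E\frac1{Q+x}=\frac1{1+x}+\int_0^1\frac{F(q)}{(q+x)^2}\,dq\sim\rho\ln\frac1x.$$

**Part (a).** Let $c<1$. For a fixed $c'\in(0,1)$, take $\tau=m^{1-c'/2}$. Then
$$\epsilon_\tau^2\sim\frac{c'}{c}\,\epsilon^2,\qquad B_\tau=2\nu A_\tau\sim\rho\nu\,m^{1-c'},\qquad\frac L\tau=o(\epsilon).$$
If $c'<c$, Theorem 4 with $\beta=\nu$ and a small fixed $\gamma$ gives $\Lambda(\epsilon)=O(m^{1-c'})$. If $c'>c$, Theorem 5 with a small fixed $\gamma$ shows that no learner succeeds with $B_\tau$ queries once $m$ is large. Letting $c'\to c$ from both sides proves the first claim.

For $c>1$, apply Theorem 2 with $M=\sqrt{m/L}$ and
$$V=\nu\Big(2+\mathbb E\frac1{\max\{Q,1/M\}}\Big)\sim\frac{\rho\nu\ln m}{2}.$$
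The leading term is $(1+o(1))\epsilon/\sqrt c$. The other two terms are $O(\sqrt{L/m})=o(\epsilon)$.

**Part (b).** Fix $c'\in(c,2-2\nu)$, and let $n_0=\lfloor m^{1-c'/(4-4\nu)}\rfloor$. We apply Theorem 3 with $n=\tau=n_0$. Here $\epsilon'^2\sim(c'/c)\epsilon^2$. Also $L/n_0=o(\epsilon)$, because the exponent of $n_0$ exceeds $1/2$. Fix $\gamma$ so small that, for some $p>0$ and all large $m$,
$$1-\gamma-\frac{\epsilon}{(1-\gamma)\epsilon'}\ge p.$$

We use two properties of the problems built in the proof of Theorem 3 (Appendix D).

1. Every classifier in $\mathcal H$ other than $h^\star$ has excess error at least $(1-\gamma)\epsilon'$.
2. Given $Q$, any two distinct classifiers in $\mathcal H$ disagree with probability at least $\nu/2$.

By property 1, on each of these problems the learner fails to output $h^\star$ with probability at most $\epsilon/((1-\gamma)\epsilon')\le1-\gamma-p$. By Theorem 3, its stream must then be longer than $n_0$.

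Consider the truncated learner that outputs the first member of $C_{n_0}$. It is proper and complete-case, and it sees at most $n_0$ online examples. By Theorem 3, on one of the problems it misses $h^\star$ with probability at least $1-\gamma$. The two learners have the same output when $|C_{n_0}|=1$. Hence $\Pr(|C_{n_0}|\ge2)\ge p$ on this problem.

For $t\le n_0$, the set $C_t\supseteq C_{n_0}$ is independent of the $t$-th online instance. By property 2, the expected number of queries is at least
$$\sum_{t\le n_0}p\cdot\frac\nu2\cdot\Pr\Big(Q<\frac tm\Big)=\Omega\Big(\frac{n_0^2}m\Big)=\Omega\big(m^{1-c'/(2-2\nu)}\big).$$
Let $c'\to c$. ∎

*Proof of Proposition 8.* The lower bound in (a) follows as before from Theorem 5, with $\gamma<1-\delta$. For (b), choose $\gamma<1-\delta$ with $(1-\gamma)\epsilon'>\epsilon$ for large $m$. The learner then misses $h^\star$ with probability at most $\delta$, and the same proof applies with $p=1-\gamma-\delta$.

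For the upper bound, fix $c'<c$, and take $\tau=m^{1-c'/2}$ and $\beta=\nu$. Hold out the last $m_1=\lceil\gamma m\rceil$ examples of each source, and run Algorithm 1 on the rest. This changes $\epsilon_\tau$ by a factor $1+O(\gamma)$. The failure events in the proof of Theorem 4 have probability $o(1)$.

In the proof of Lemma 12 we have $|\Delta_t|\le\eta|\hat Y_t|$, and $\mathbb E_Z\hat Y_t^2\le4/q_t\le4w/\beta$ by (3). Since $\mathbb Ew=V/\nu$ and $\lambda^2\le4L/(TV)$, it follows that $\sum_t\mathbb E\Delta_t^2=O(L)$. By Chebyshev's inequality,
$$\sum_t\mathbb E[\Delta_t\mid\text{past}]\le L+L^{3/4}$$
with probability $1-o(1)$. On this event, summing (5) gives $l(\bar\pi)-l(h^\star)\le(1+O(\gamma))\epsilon_\tau$.

Draw $j$ classifiers independently from $\bar\pi$, where $j$ is a constant with $(1+\gamma)^{-j}\le\delta/2$. Their excess errors are nonnegative. By Markov's inequality, except with probability $\delta/2$, one of them has excess error at most $1+\gamma$ times that of $\bar\pi$.

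To select among them, query each held-out online instance with probability $(\tau-mQ)_+/m$. This takes $O(A_\tau)$ queries with probability $1-o(1)$, and we stop otherwise. Let $s=\max\{mQ_0,\tau\}$. The held-out estimate
$$\frac m{m_1}\sum_t\frac{Z_t\mathbf 1\{h(X_t)\ne Y_t\}}{s(X_t)}$$
is unbiased for $l(h)$, with variance at most $\mathbb E[1/s]/\gamma=\epsilon_\tau^2/(\gamma\nu L)=o(\epsilon^2)$. So choosing the draw with the smallest estimate loses only $o(\epsilon)$, with probability $1-o(1)$. For small $\gamma$ and large $m$, the excess error is at most $\epsilon$ with probability $1-\delta$. Let $c'\to c$. ∎

## Appendix D. Proofs for Section 4

*Proof of Theorem 2.* Apply Lemma 12 with $T=m$ and $q_t=1/w$. Since $M\ge2$, we have $w(x)>M$ exactly when $1/Q_0(x)>M$. ∎

*Proof of Theorem 3.* Let $\alpha=\gamma/5$, $s=\max\{mQ+n,\tau\}$ and $\sigma^2=\nu(Q)(1-\nu(Q))$. Let $W=\mathbb E[\sigma^2/s]$, so that $\epsilon'^2=2LW$. Set
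$$\theta=\frac{2(1-2\alpha)L}{\epsilon'},\qquad x=\frac\theta s\le\frac2K,\qquad g=x\sigma^2.$$
We take $K\geq4$ large in terms of $\alpha$.

**Construction.** An instance is $X=(Q,\xi_1,\dots,\xi_N)$ with $Q\sim F$. Let $Q_0(X)=Q$, $h_j(X)=\xi_j$ and $Y\equiv+1$. Given $Q$, the signs $\xi_j$ are independent.

- Under $D_0$, each $\xi_j$ equals $-1$ with probability $\nu(Q)+g$.
- Under $D_i$, the same holds except that $\xi_i=-1$ with probability $\nu(Q)$.

For $i\geq1$, the problem $D_i$ lies in $\mathcal P(N,F,\nu)$, with $h^\star=h_i$. Every other classifier in $\mathcal H$ has excess error
$$\mathbb Eg=\theta W=(1-2\alpha)\epsilon'\ge(1-\gamma)\epsilon'.$$
All conditional error probabilities lie in $[\nu(Q),3/4]$. Hence, given $Q$, two distinct classifiers disagree with probability at least $\nu(Q)/2$.

**The likelihood ratio.** Give the learner all propensities, indicators and labels, all $n$ online instances, and the logged instances with $Z_t=1$. Let $P_i$ be the law under $D_i$ of these data and of the learner's randomness. Then $R_i$ is a sum of $m+n$ independent terms. A hidden instance contributes $0$, and a visible one contributes
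$$-\ln(1+x\zeta),\qquad\text{where }\zeta=\mathbf 1\{\xi_i=-1\}-\nu(Q).$$
Under $D_i$ and given $Q$, the variable $\zeta$ has mean $0$ and variance $\sigma^2$.

For large $K$ and $|y|\le2/K$, we have $-\ln(1+y)\le-y+(1+\alpha)y^2/2$ and $\ln^2(1+y)\le2y^2$. Also,
$$\mathbb E[(mQ+n)x^2\sigma^2]\le\theta^2W=2(1-2\alpha)^2L.$$
Therefore, under $P_i$,
$$\mathbb ER_i\le(1+\alpha)(1-2\alpha)^2L\le(1-2\alpha)L,\qquad\mathrm{Var}(R_i)\le4L.$$
Chebyshev's inequality gives $P_i(R_i>(1-\alpha)L)\le4/(\alpha^2L)$.

Apply Lemma 11 to the disjoint events $E_i=\{\hat h=h_i\}$. Some $i$ has $P_i(\hat h=h_i)\le4/(\alpha^2L)+e^{-\alpha L}$, which is at most $\gamma$ for large $K$. Since the learner is proper, its excess error under $D_i$ is at least $(1-\gamma)\epsilon'$ with probability at least $1-\gamma$. ∎
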